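# A short proof of second-order differentiability of probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij and Malick proved that $x\mapsto\mathbb P[g(x,\xi)\le 0]$ is twice continuously differentiable near $\bar x$, with an explicit Hessian, when $\xi$ is a centered non-degenerate Gaussian vector, $g(\bar x,0)<0$, and $g$ is a real-valued $C^2$ function, convex in its second argument, whose derivatives grow at most exponentially. We give a short, self-contained proof under the same assumptions. The delicate case, that of rays which never leave the feasible set, is settled by one inequality that handles the function, its gradient and its Hessian together. Under corresponding growth conditions, the argument also covers higher derivatives and Student vectors.

## 1 Introduction

A function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and a random vector $\xi$ in $\mathbb R^m$ determine the probability function
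$$
\varphi(x):=\mathbb P[g(x,\xi)\le 0]. \tag{1}
$$
It measures the reliability of a decision $x$, and chance-constrained optimization requires it to exceed a prescribed level; see [4]. Newton-type methods for such problems call for two derivatives of $\varphi$.

Classical gradient formulae, such as those of [5], concern bounded sets $\{z:g(x,z)\le0\}$. For Gaussian $\xi$ and $g$ convex in $z$, van Ackooij and Henrion [7] replaced boundedness by a growth condition. Their method writes $\varphi(x)$ as an average over the sphere of the probability $e(x,v)$ of being feasible along the ray with direction $v$. Van Ackooij and Malick [8] obtained the second-order theorem in this framework. Later work treats subdifferentials [3], gradients under Gaussian mixtures [1], and Lipschitz continuity of gradients [6]. We know of no proof of the second-order theorem other than the original one.

The difficulty is that a ray can be entirely feasible at $x_0$ and yet cross the boundary at points $x$ arbitrarily close to $x_0$. The implicit function theorem says nothing about $e(\cdot,v)$ at such a point. The proof in [8] starts from the fact that the crossing point tends to infinity along sequences $(x_k,v_k)$, and deduces that the Hessians of $e$ tend to zero. It then obtains the existence of the second derivative by a contradiction argument involving a first vanishing time, and uses joint continuity in $(x,v)$ and compactness to justify integration. These steps rest on the first-order theory of [7]: Lemmas 3.1–3.3, Corollaries 3.5, 3.8 and 3.9, and the gradient theorem.

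In this note, we replace that chain of arguments by a bound on *how fast* the crossing point escapes (Lemma 2). The bound follows from midpoint convexity and the mean value inequality. It shows that $1-e$ and the candidates for the gradient and Hessian of $e$ are all $O(\|x-x_0\|^2)$, so differentiability at $x_0$ is read off from the definition. No first-order theorem has to be proved beforehand, and no continuity in $v$ is needed.

The radial representation, the slope inequality (4) below, implicit differentiation along rays, and the use of Gaussian decay to absorb exponential growth all come from [7, 8]; we prove what we use of them. A mean value estimate in $x$ at a frozen boundary point appears in [3, proof of Proposition 2], where it compares two finite radii. Deducing smoothness from flatness is the textbook argument for $\exp(-1/x^2)$. Our contribution is the escape bound and the resulting shortcut.

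Section 2 states the theorem and section 3 proves it. Section 4, which the proof does not use, gives an example and two extensions.

## 2 Second-order differentiability under growth conditions

Throughout, $g$ is continuously differentiable and convex in its second argument. Except in section 4.3, $\xi\sim\mathcal N(0,R)$ with $R=LL^T$ positive definite. Vectors carry the Euclidean norm and matrices the operator norm. The growth hypotheses are those of [8].

**Assumption 1 (Exponential growth at $\bar x$).** There are an open neighbourhood $U_0$ of $\bar x$ and constants $C,\delta>0$ such that $g$ is $C^2$ on $U_0\times\mathbb R^m$ and, whenever $x\in U_0$ and $\|z\|\ge C$,

(i) $\|\nabla_x g(x,z)\|\le\delta\exp(\|z\|)$,

(ii) $\|\nabla^2 g(x,z)\|\le\delta\exp(\|z\|)$.

By polar coordinates (see, e.g., [2]), $\xi$ has the law of $\eta L\zeta$, where $\eta$ and $\zeta$ are independent, $\zeta$ has the uniform law $\mu_\zeta$ on the unit sphere $\mathbb S^{m-1}$, and $\eta$ has density
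$$
\chi(r)=\frac{2^{1-m/2}}{\Gamma(m/2)}\,r^{m-1}\exp(-r^2/2),\qquad r\ge0 .
$$
We write $F_\chi$ for the distribution function of $\eta$. By Fubini's theorem, $e(x,v):=\mathbb P[g(x,\eta Lv)\le0]$ is measurable in $v$, and
$$
\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu_\zeta(v). \tag{2}
$$

Suppose that $g(x,0)<0$. The *relevant directions* at $x$ are the elements of
$$
F(x):=\{v\in\mathbb S^{m-1}: g(x,rLv)=0\text{ for some }r>0\}. \tag{3}
$$
At any zero $r>0$ of the convex function $r\mapsto g(x,rLv)$, the tangent inequality gives
$$
r\,\langle\nabla_z g(x,rLv),Lv\rangle\ \ge\ -g(x,0)\ >\ 0. \tag{4}
$$
The function is therefore positive beyond any such zero. So for $v\in F(x)$ it has exactly one positive zero, denoted by $\rho=\rho(x,v)$, and it is negative on $[0,\rho)$. For $v\notin F(x)$ it is negative on $[0,\infty)$. Hence
$$
e(x,v)=\begin{cases}F_\chi(\rho(x,v))&\text{if }v\in F(x),\\ 1&\text{otherwise.}\end{cases} \tag{5}
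$$
For $v\in F(x)$, we denote the crossing point by $w=\rho Lv$ and abbreviate
$$
\alpha=\frac1{\langle\nabla_z g,Lv\rangle},\qquad p=\nabla_x g,\qquad b=\nabla_{xz}g\,Lv,\qquad s=(Lv)^T\nabla_{zz}g\,Lv,
$$
where all derivatives are evaluated at $(x,w)$. The vectors $p$ and $b$ are columns in $\mathbb R^n$.

**Theorem 1 (Second-order differentiability; [8, Theorem 3]).** *In the above setting, suppose that $g(\bar x,0)<0$ and that Assumption 1 holds. Then $\varphi$ is $C^2$ on a neighbourhood $U$ of $\bar x$, and for every $x\in U$,*
$$
\nabla\varphi(x)=-\int_{F(x)}\chi(\rho)\,\alpha\,p\;d\mu_\zeta(v), \tag{6}
$$
$$
\nabla^2\varphi(x)=\int_{F(x)}\alpha^2\Big[\chi'(\rho)\,pp^T+\chi(\rho)\big(pb^T+bp^T-\alpha s\,pp^T-\alpha^{-1}\nabla_{xx}g(x,w)\big)\Big]d\mu_\zeta(v). \tag{7}
$$

Formula (6) is the gradient formula of [7], and (7) is the Hessian formula of [8] in abbreviated notation.

## 3 Proof of second-order differentiability

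Choose $c>0$ and an open ball $U$ centered at $\bar x$, with closure in $U_0$, such that $g(x,0)\le-2c$ on $U$. The first and second derivatives of $g$ are bounded on the compact set $\overline U\times\{\|z\|\le C\}$, and Assumption 1 applies for $\|z\|\ge C$. So, for $K$ large enough, the weight $W(r):=K\exp(Kr)$ satisfies
$$
\max\big\{1,\ \|L\|,\ r/c,\ \|\nabla_xg(x,rLv)\|,\ \|\nabla^2g(x,rLv)\|\big\}\le W(r) \tag{8}
$$
for all $x\in U$, $v\in\mathbb S^{m-1}$ and $r\ge0$.

We now fix a direction $v$, regard $e$ and $\rho$ as functions of $x$ alone, and set
$$
\Omega:=\{x\in U: v\in F(x)\}.
$$
The first lemma is routine calculus on $\Omega$.

**Lemma 1 (Decay in relevant directions).** *The set $\Omega$ is open and $e$ is $C^2$ on $\Omega$. There is a constant $B$, independent of $v$, such that*
$$
|1-e(x)|+\|\nabla e(x)\|+\|\nabla^2e(x)\|\le \frac{B}{W(\rho(x))^{2}}\qquad\text{for all }x\in\Omega. \tag{9}
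$$

*Proof.* By (4), the implicit function theorem gives a positive $C^2$ solution $r$ of $g(x,rLv)=0$ near each point of $\Omega$. This solution is $\rho$, because the positive zero is unique. Thus $\Omega$ is open, and $e=F_\chi\circ\rho$ is $C^2$ there, with
$$
\nabla e=\chi(\rho)\nabla\rho,\qquad \nabla^2e=\chi'(\rho)\nabla\rho\nabla\rho^T+\chi(\rho)\nabla^2\rho. \tag{10}
$$
Differentiating the identity $g(x,\rho(x)Lv)=0$ once and twice gives
$$
\nabla\rho=-\alpha p,\qquad \nabla^2\rho=-\alpha\,J^T\nabla^2g(x,w)\,J,\qquad\text{where } J:=\begin{pmatrix}I_n\\ Lv\,\nabla\rho^T\end{pmatrix}. \tag{11}
$$
Write $W$ for $W(\rho)$. From (4), (8) and (11) we get, in turn,
$$
0<\alpha\le W,\qquad\|\nabla\rho\|\le W^2,\qquad\|J\|\le2W^3,\qquad\|\nabla^2\rho\|\le4W^8 .
$$
The left side of (9) is thus at most $5W^8\,T(\rho)$, where $T:=1-F_\chi+\chi+|\chi'|$. Since $T(r)=O(\exp(-r^2/4))$ on $[0,\infty)$, the number $B:=\sup_{r\ge0}5W(r)^{10}T(r)$ is finite, and (9) follows. ∎

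The second lemma is the key step. It turns the right side of (9) into a squared distance.

**Lemma 2 (Escape of the crossing point).** *If $x\in\Omega$ and $x_0\in U\setminus\Omega$, then*
$$
c\le W(\rho(x))\,\|x-x_0\|. \tag{12}
$$

*Proof.* Let $w=\rho(x)Lv$, so that $g(x,w)=0$. At $x_0$ the whole ray is feasible, and in particular $g(x_0,2w)<0$. By convexity,
$$
g(x_0,w)\le\tfrac12g(x_0,0)+\tfrac12g(x_0,2w)\le-c .
$$
With $w$ held fixed, (8) shows that $g(\cdot,w)$ is $W(\rho(x))$-Lipschitz on the ball $U$. Therefore $c\le g(x,w)-g(x_0,w)\le W(\rho(x))\|x-x_0\|$. ∎

*Proof (of Theorem 1).* Define $G=\nabla e$ and $H=\nabla^2e$ on $\Omega$, and $G=0$ and $H=0$ on $U\setminus\Omega$. Let $x_0\in U\setminus\Omega$, so that $e(x_0)=1$. For every $x\in U$,
$$
|e(x)-e(x_0)|+\|G(x)-G(x_0)\|+\|H(x)-H(x_0)\|\le \frac{B}{c^{2}}\,\|x-x_0\|^2. \tag{13}
$$
Indeed, this is (9) combined with (12) when $x\in\Omega$, and the left side vanishes otherwise.

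By (13), $e$ is differentiable at $x_0$ with gradient $0=G(x_0)$, the map $G$ is differentiable at $x_0$ with Jacobian $0=H(x_0)$, and $H$ is continuous at $x_0$. Together with Lemma 1, this shows that $e$ is $C^2$ on all of $U$, with gradient $G$ and Hessian $H$.

By (9), $G$ and $H$ are bounded by $B$, uniformly in $x$ and $v$. They are measurable in $v$, as pointwise limits of difference quotients. By dominated convergence, we may differentiate (2) twice under the integral sign, and the resulting derivatives are continuous. Hence $\varphi$ is $C^2$ on $U$, and its gradient and Hessian are the integrals over $F(x)$ of the expressions in (10). Substituting (11), in which
$$
J^T\nabla^2g\,J=\nabla_{xx}g-\alpha\,(pb^T+bp^T)+\alpha^2s\,pp^T,
$$
gives (6) and (7). ∎

## 4 An example and extensions

We first check that the escape rate in Lemma 2 has the right order. We then apply the same proof to higher derivatives and to Student vectors.

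### 4.1 A one-dimensional example

Inequality (12) can be rewritten as
$$
\rho(x)\ge \frac1K\log\frac{c}{K\|x-x_0\|}.
$$
Take $n=m=1$, $L=1$ and $g(x,z)=x^2\exp(z)-1$, which satisfies the hypotheses of Theorem 1 at $\bar x=0$. The direction $v=1$ is not relevant at $x_0=0$, while $\rho(x)=2\log(1/|x|)$ for $0<|x|<1$. So the logarithmic order cannot be improved.

### 4.2 Higher-order differentiability

Lemma 2 does not depend on how many derivatives are sought, which leads to the following statement. Its case $k=2$ shows that condition (i) can be omitted from Theorem 1.

**Theorem 2 (Differentiability of order $k$).** *Let $\xi\sim\mathcal N(0,R)$ with $R$ positive definite, let $g$ be convex in $z$ with $g(\bar x,0)<0$, and let $k\ge2$. Suppose that $g$ is $C^k$ on $U_0\times\mathbb R^m$ for an open neighbourhood $U_0$ of $\bar x$. Suppose also that, for some $C,\delta>0$, its partial derivatives of order $k$ are bounded in absolute value by $\delta\exp(\|z\|)$ for $x\in U_0$ and $\|z\|\ge C$. Then $\varphi$ is $C^k$ near $\bar x$.*

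*Proof.* Choose $U$ and $c$ as in section 3. The derivatives of order $k$ are $O(\exp\|z\|)$ on $U\times\mathbb R^m$. Successive integrations along the segment from $(x,0)$ to $(x,z)$ give the same bound for all lower orders. We can thus choose $K$ so that (8) holds and $W(r)$ bounds every partial derivative of $g$ of order at most $k$ at $(x,rLv)$.

On $\Omega$, the function $\rho$ is $C^k$, and
$$
\nabla\rho=-\alpha p,\qquad \nabla\alpha=-\alpha^2(b-\alpha s\,p).
$$
By induction, each partial derivative of $\rho$ of order $j\in\{1,\dots,k\}$ is a fixed polynomial in $\alpha$, the entries of $Lv$, and the derivatives of $g$ of orders $1,\dots,j$ at $(x,w)$. It is therefore bounded by a constant times a power of $W(\rho)$. Every derivative of $\chi$ is $O(\exp(-r^2/4))$. By the chain rule, $1-e$ and its partial derivatives up to order $k$ are $O(W(\rho)^{-2})$ on $\Omega$, uniformly in $v$.

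Extend these functions by zero to $U$. By Lemma 2, each extension is $O(\|x-x_0\|^2)$ at every $x_0\in U\setminus\Omega$, so it is differentiable there with zero derivative. Hence $e$ is $C^k$ on $U$, with derivatives bounded uniformly in $v$, and (2) can be differentiated $k$ times as before. ∎

### 4.3 Student's law

A standard Student vector $\xi\sim\mathcal T(0,R,\nu)$ also has the law of $\eta L\zeta$ with $\eta$ and $\zeta$ independent, but the density $f$ of $\eta$ is now proportional to $r^{m-1}(\nu+r^2)^{-(m+\nu)/2}$. We recover the extension given in [8, Theorem 4].

**Theorem 3 (Student vectors).** *Let $\xi\sim\mathcal T(0,R,\nu)$ with $R$ positive definite, and let $g$ be convex in $z$ with $g(\bar x,0)<0$. Suppose that Assumption 1 holds with $\exp(\|z\|)$ replaced by $\|z\|^\kappa$ in (i) and by $\|z\|^\ell$ in (ii), where $\kappa,\ell\ge0$ and $\ell+2\kappa<\nu-2$. Then $\varphi$ is $C^2$ near $\bar x$, and (6) and (7) hold with $f$ in place of $\chi$.*

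*Proof.* Increasing $\kappa$ slightly, we may assume $\kappa>0$. Keep $U$, $c$, $\Omega$, $G$ and $H$ as in section 3, and put $t=1+\rho$ on $\Omega$. All the estimates below are uniform in $x$ and $v$. From (4) and (11),
$$
\alpha=O(t),\qquad \|\nabla\rho\|+\|J\|=O(t^{\kappa+1}),\qquad\|\nabla^2\rho\|=O(t^{\ell+2\kappa+3}).
$$
Moreover $1-e=O(t^{-\nu})$, $f(\rho)=O(t^{-\nu-1})$ and $f'(\rho)=O(t^{-\nu-2})$. So (10), with $f$ in place of $\chi$, yields
$$
|1-e|+\|G\|=O(t^{\kappa-\nu}),\qquad \|H\|=O(t^{\ell+2\kappa+2-\nu}).
$$
In particular, $G$ and $H$ are uniformly bounded. For $x\in\Omega$ and $x_0\in U\setminus\Omega$, the proof of Lemma 2 gives $t^{-\kappa}=O(\|x-x_0\|)$. Consequently, for all $x\in U$,
$$
|1-e(x)|+\|G(x)\|=O\big(\|x-x_0\|^{(\nu-\kappa)/\kappa}\big),\qquad \|H(x)\|=O\big(\|x-x_0\|^{(\nu-2-\ell-2\kappa)/\kappa}\big).
$$
The first exponent exceeds $1$ and the second is positive. These estimates can therefore replace (13), and the proof ends as for Theorem 1. ∎
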